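# State complexity for words of equal length via cyclic shifts

Claude

*Autonomous unpublished manuscript*

## Abstract

Kjos-Hanssen, Felix, Kim, Lamb and Takahashi showed that, if inputs of other lengths are ignored, any set of binary words of length $n$ is accepted by a nondeterministic automaton whose number of states is bounded by the increasing part of the Champarnaud–Pin sum

$$\sum_{i=0}^{n}\min\bigl(2^i,\,2^{2^{n-i}}-1\bigr).$$

Both of their constructions send a run out and back through the same states, and must then exclude unintended runs. We give a simpler proof that has no such step. A tree reads the first half of the input and a cycle checks the second half, using $2^{\lfloor n/2\rfloor}+2^{\lceil n/2\rceil}-1$ states in all.

## Introduction

Take the four words $00,01,10,11$, and suppose we wish to separate a subset $F$ of them from the rest. Three states are enough: a start state, and two accept states named $0$ and $1$. Give state $c$ a loop labeled $c$, and draw an edge labeled $b$ from the start state to $c$ whenever $bc\in F$. The words of length 2 that this automaton accepts are those in $F$. It may accept words of other lengths too, but that does no harm. Our proof is this example with each letter replaced by half of a word, and each loop by a cycle.

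A nondeterministic finite automaton (NFA) has one start state, any number of accept states, and no $\epsilon$-transitions. We write $L(M)$ for the language of $M$ and $\lambda$ for the empty word.

**Definition 1** ([5])**.** For $F\subseteq\{0,1\}^n$, the *length-restricted nondeterministic state complexity* $s'_N(F)$ is the least $q$ for which some NFA $M$ with $q$ states satisfies $L(M)\cap\{0,1\}^n=F$.

A set $S$ of words is *shattered* by $q$-state NFAs if each subset of $S$ equals $L(M)\cap S$ for one of them. The largest size of such a set $S\subseteq\{0,1\}^n$ is denoted $VC^{\mathrm{upper}}_{n,q}$.

For fixed $n$, put

$$a_i=\min\bigl(2^i,\,2^{2^{n-i}}-1\bigr),\qquad 0\le i\le n,$$

and let $k$ be the last index with $a_{k-1}<a_k$. For $n\le1$, where there is no increase, take $k=0$. Champarnaud and Pin [1] showed that $a_0+\dots+a_n$ is the worst-case number of states of a partial deterministic automaton for a subset of $\{0,1\}^n$. The main theorem of Kjos-Hanssen, Felix, Kim, Lamb and Takahashi [5, Theorem 10] is that $s'_N(F)\le a_0+\dots+a_k$. We reprove it as Theorem 3, without using any earlier result.

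**Connection to earlier proofs.** The proof in [5] places the later levels of the Champarnaud–Pin automaton inside the earlier ones. To exclude shortcuts, it uses a lemma on unique paths, modeled on an argument of Hyde [4], together with an estimate on the length of a cycle.

The simplest earlier proof we know is in the revised version of that paper [6, proofs of Theorems 14 and 19]. It begins with the automaton of Gruber and Holzer [3], in which a tree of prefixes is joined to a tree of suffixes by one edge for each word of $F$. That automaton is too large to give the theorem for every $n$ (see Table 1). So the suffix tree is folded onto the prefix tree, in one way for odd $n$ and in another for even $n$. Runs can then move both up and down the tree, and a parity argument shows that no unwanted word of length $n$ is accepted.

We keep Gruber and Holzer's prefix tree and joining edges, and replace their suffix tree by disjoint cycles. This saves enough states that nothing has to be folded. The identification of states, the separate odd and even constructions, and the parity argument all disappear. The cycles are those of the classical pure cycling register [2], and the idea of saving states by cycles when only one input length matters is familiar from the automatic complexity of Shallit and Wang [7]. Our contribution is to use these cycles in place of the suffix tree.

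| $n$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|
| $a_0+\dots+a_k$ | 3 | 6 | 7 | 15 | 30 | 31 | 63 |
| Two trees [3] | **4** | 6 | **10** | 14 | 22 | 30 | 46 |
| Folded trees [6] | 3 | 3 | 7 | 7 | 15 | 15 | 31 |
| Tree and cycles (Definition 2) | 3 | 5 | 7 | 11 | 15 | 23 | 31 |

Table 1: The bound to be proved and the sizes of three automata. **Bold** entries exceed the bound.

## Combining Gruber–Holzer and cyclic shifts

**Definition 2.** Let $n\ge2$, $p=\lfloor n/2\rfloor$, $s=\lceil n/2\rceil$ and $F\subseteq\{0,1\}^n$. The states of the automaton $M_F$ are the binary words of length less than $p$ and the binary words of length exactly $s$. The start state is $\lambda$, and every state accepts. With $b$ ranging over letters, the edges are

$$
\begin{aligned}
u&\xrightarrow{\;b\;}ub &&\text{if } |ub|<p,\\
u&\xrightarrow{\;b\;}v &&\text{if } |ub|=p \text{ and } ubv\in F,\\
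bw&\xrightarrow{\;b\;}wb &&\text{if } |bw|=s.
\end{aligned}
$$

Thus $M_F$ has $2^p+2^s-1$ states.

**Lemma 1.** $L(M_F)\cap\{0,1\}^n=F$.

*Proof.* Write the input as $xy$ with $|x|=p$ and $|y|=s$. By the first two rules, the states reached on reading $x$ are exactly the words $v$ with $xv\in F$. A state of length $s$ has just one outgoing edge, which reads its first letter and moves that letter to the end. So the only path of length $s$ from $v$ spells $v$. Hence $xy$ can be read, and so accepted, if and only if $xy\in F$. □

**Theorem 3** (Main theorem; [5, Theorem 10])**.** *For every $n\ge0$ and every $F\subseteq\{0,1\}^n$,*

$$s'_N(F)\le\sum_{i=0}^{k}a_i.$$

*Proof.* For $n\le1$, one state suffices, and $a_0=1$. Indeed, if $n=0$, let the state accept just when $\lambda\in F$. If $n=1$, let it accept and give it a loop for each letter in $F$.

Let $n\ge2$, so that $p\ge1$ and $s-1\le p\le s$. Since $2^t-1>t$ for $t\ge2$, every $i\le s$ satisfies

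$$2^{2^{n-i}}-1\;\ge\;2^{2^p}-1\;>\;2^p\;\ge\;2^{s-1}.$$

Therefore $a_i=2^i$ for $i<s$, while $a_s\ge2^p$ and $a_s>2^{s-1}=a_{s-1}$. In particular $k\ge s$, and Lemma 1 gives

$$s'_N(F)\;\le\;(2^s-1)+2^p\;\le\;\sum_{i=0}^{s}a_i\;\le\;\sum_{i=0}^{k}a_i.\qquad\square$$

The consequence for VC-dimension [5, Corollary 11] follows at once.

**Corollary 4.** *If $q\ge2^{\lfloor n/2\rfloor}+2^{\lceil n/2\rceil}-1$, and in particular if $q\ge a_0+\dots+a_k$, then $VC^{\mathrm{upper}}_{n,q}=2^n$.*

*Proof.* The automata above, padded to $q$ states with isolated states, shatter $\{0,1\}^n$. □

**Remark 1.** For comparison with [5, Remark 2], let $n=4$ and

$$F=\{0010,\,0011,\,0100,\,0110,\,1001,\,1011,\,1100,\,1101\}.$$

The seven states of $M_F$ have the following successors. Only the columns for the states $0$ and $1$ depend on $F$.

| State | $\lambda$ | $0$ | $1$ | $00$ | $01$ | $10$ | $11$ |
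|---|---|---|---|---|---|---|---|
| Reading 0 | $0$ | $10,\ 11$ | $01,\ 11$ | $00$ | $10$ | none | none |
| Reading 1 | $1$ | $00,\ 10$ | $00,\ 01$ | none | none | $01$ | $11$ |

**Remark 2.** The state count in Definition 2 is not optimal. It equals the count $2^{\lfloor n/2\rfloor+1}-1$ of [6] for even $n$, and is larger for odd $n\ge3$. Theorem 3 does not need the further saving that folding provides.
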